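\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithmic}
\usepackage{algorithm}
\usepackage{booktabs}
\usepackage{cite}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\sgn}{\mathsf{sign}}
\newcommand{\PE}{P_{\mathsf{E}}}
\newcommand{\dd}{\,\mathrm{d}}

\begin{document}

\title{SignSGD with Lead Voting Keeps One Third of the Samples at Every Signal-to-Noise Ratio}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In distributed signSGD, each worker reduces its mini-batch to one vote per gradient coordinate. When the batch sizes differ, the best decoder is a weighted majority vote. Its weights depend on the signal-to-noise ratio (SNR) of the coordinate, which is unknown and changes during training. We ask how many samples the votes are worth to a server that knows only the batch sizes. For Gaussian noise, the worst-case answer is exactly one third of the total. It is attained by a parameter-free decoder that we call \textit{lead voting}. The server counts the votes from the largest batch to the smallest, weighted by batch size, and the first side to lead by a third of the total wins. If neither side does, a vote with square-root weights decides. For all batch sizes and at every SNR, this rule errs no more often than one worker holding a third of the samples. No decoder can guarantee a larger fraction. Weighted majority voting cannot guarantee any constant fraction: with $M$ workers, the best SNR-independent weights keep $\Theta(1/\log M)$ of the samples in the worst case. We also derive a convergence rate that depends on the batch sizes only through their sum.
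\end{abstract}

\section{Introduction}

\IEEEPARstart{T}{raining} a model on many edge devices requires them to exchange gradient information with a parameter server in every iteration. SignSGD with majority voting (signSGD-MV) reduces this traffic to one bit per coordinate in each direction \cite{bernstein18,bernstein19}. Each worker reports the sign of its mini-batch gradient, and the server returns the more frequent sign.

Devices of different speeds use different batch sizes, so their votes are not equally reliable. Park, Poor, and Lee \cite{park24} modeled this situation as a repetition code sent over parallel binary symmetric channels (BSCs). The maximum-likelihood (ML) decoder is then a weighted majority vote (WMV) with log-likelihood ratio (LLR) weights. Their algorithm, signSGD with federated voting (signSGD-FV), estimates these weights from earlier rounds. Its analysis assumes that the estimates stay within fixed factors of the current true weights.

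The true weights depend on the gradient as well as on the devices. Under Gaussian noise, a worker with batch size $B_m$ should have weight proportional to $\sqrt{B_m}$ when the gradient coordinate is small, and proportional to $B_m$ when it is large. The batch sizes can be reported once, but the size of the gradient is precisely what the workers discard. This leads to our question: \textit{is there one decoder, built from the batch sizes alone, that uses the samples efficiently at every signal-to-noise ratio (SNR)?}

We show that there is, and that in general it cannot be a weighted majority vote. We measure a decoder by the batch size that a single worker would need in order to match its error probability. Table~\ref{tab:summary} gives the fraction of the total batch that can be guaranteed for all batch sizes and all SNRs.

\begin{table}[h]
\caption{Optimal worst-case fraction of the total batch retained under Gaussian noise}
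\label{tab:summary}
\centering
\begin{tabular}{llll}
\toprule
SNR & Decoder & Fraction & Result\\
\midrule
Known & Arbitrary & $1/2$ & Proposition~\ref{prop:half}\\
Unknown & Arbitrary & $1/3$ & Theorems~\ref{thm:main} and~\ref{thm:converse}\\
Unknown & Weighted majority & $\Theta(1/\log M)$ & Theorem~\ref{thm:wmv}\\
\bottomrule
\end{tabular}
\end{table}

\subsection{Related Works}

{\bf Sign-based optimization:} With equal batch sizes and symmetric unimodal noise, majority voting reduces the noise as the number of workers grows \cite{bernstein18,bernstein19}. Later analyses treat general success probabilities \cite{safaryan21}, small batches \cite{chen26}, and adversarial workers \cite{paz26}. The closest work to ours is \cite{park24}. For known LLR weights, it bounds the decoding error in terms of the geometric mean of the batch sizes. That bound uses a variance assumption and requires every cross-over probability to be below $1/4$. We assume more about the shape of the noise. In return, we need no knowledge of the weights, allow arbitrarily weak votes, and obtain a sharp bound in terms of the sum of the batch sizes.

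{\bf Weighted majority voting:} The optimality of LLR weights is classical \cite{nitzan82,shapley84}. The error of the resulting rule was bounded in \cite{berend15,gao16,manino19,kontorovich24}. Its advantage over guessing is a total variation distance between product measures, which is now known up to universal constants \cite{avital26}. These results concern a decoder that knows the reliabilities. Reliabilities that stay fixed over many tasks can also be learned \cite{bonald17}. Our decoder sees one vote per worker, and the SNR may change arbitrarily between rounds.

{\bf Two-tier voting and universal testing:} Square-root weights for delegates of unequal populations go back to Penrose \cite{penrose46}, and other weights become optimal when the voters share a bias \cite{kirsch22}. For equal channels, hard decisions are known to cost about $2$~dB at low SNR and $3$~dB at high SNR \cite{viterbi79}. Our criterion is a finite-sample relative of the competitive minimax criterion of Feder and Merhav \cite{feder02}, who seek a fixed fraction of the optimal error exponent uniformly over an unknown parameter. The decoder borrows early stopping from Wald \cite{wald47}, and the idea of scanning through scales from Lepski \cite{lepski90}. We know of no earlier decoder that retains a constant fraction of the samples uniformly in both the batch sizes and the SNR.

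\subsection{Contributions}

We consider $M$ workers with known batch sizes whose sum is $B$. Our results are as follows.

\begin{itemize}
\item We introduce signSGD with \textit{lead voting} (signSGD-LV). Its decoder takes $O(M)$ operations per coordinate and has no learned or tuned quantity. We prove that it is always at least as accurate as a single worker with batch size $B/3$. The inequality has no prefactor and no asymptotic term. It yields a convergence rate of order $T^{-1/2}+(BT)^{-1/4}$ after $T$ iterations.

\item We prove that $1/3$ is optimal among all decoders, including randomized ones. The corresponding constant for a known SNR is $1/2$, so not knowing the SNR changes the worst-case guarantee by a factor of exactly $2/3$.

\item We prove that the optimal guarantee for WMV decoders is $\Theta(1/\log M)$. Thus a weighted majority vote is optimal at each single SNR, yet for some batch sizes none comes within a constant factor at all SNRs.
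\end{itemize}

\section{Preliminaries}

This section recalls the channel model of \cite{park24} and defines the efficiency of a decoder.

\subsection{SignSGD with Weighted Majority Voting}

The goal is to minimize a function $f:\mathbb{R}^N\to\mathbb{R}$. We number the workers so that
\begin{align}
B_1\ge B_2\ge\cdots\ge B_M>0,\qquad B=\sum_{m=1}^M B_m ,
\end{align}
and call $(B_1,\ldots,B_M)$ the \textit{batch profile}.

{\bf Votes and model update:} At iteration $t$, let $\bar{\mathbf g}^t=\nabla f(\mathbf x^t)$ and $U_n^t=\sgn(\bar g_n^t)$. Worker $m$ averages $B_m$ fresh sample gradients and sends the sign $Y_{m,n}^t$ of each coordinate $n$. The server decodes the votes into $\hat U_n^t\in\{-1,+1\}$, and the workers set $x_n^{t+1}=x_n^t-\delta\hat U_n^t$. We drop $n$ and $t$ when discussing a single decision.

{\bf Gaussian vote model:} Let $\varphi$ be the standard normal density and $Q(a)=\int_a^\infty\varphi(u)\dd u$. Suppose that a coordinate of a sample gradient has law $\mathcal N(\bar g,\sigma^2)$, and call $\theta=|\bar g|/\sigma$ its SNR. The votes are then outputs of independent BSCs with cross-over probabilities
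\begin{align}
p_m=\PP[Y_m\ne U]=Q\big(\theta\sqrt{B_m}\big). \label{eq:model}
\end{align}

{\bf WMV decoders:} A WMV decoder outputs $\sgn(\sum_m w_mY_m)$ for some nonzero $\mathbf w\in\mathbb R^M$, with any rule for ties. The ML decoder uses $w_m=\ln\frac{1-p_m}{p_m}$ and breaks ties with a fair coin.

\subsection{Efficiency of a Decoder}

An ideal server with access to all $B$ samples would err with probability $Q(\theta\sqrt B)$. Let $A:\{-1,+1\}^M\to\{-1,+1\}$ be a decoder. It may be randomized and may depend on the batch profile, but it may not depend on $\theta$. Write $\PE(A,\theta)$ for its error probability under \eqref{eq:model}, maximized over $U\in\{-1,+1\}$. The \textit{efficiency} of $A$ is
\begin{align}
\eta(A)=\sup\Big\{\eta\ge0:\ \PE(A,\theta)\le Q\big(\theta\sqrt{\eta B}\big)\ \text{ for all }\theta>0\Big\},
\end{align}
with $\sup\emptyset=0$. In other words, the decoded bit is always worth at least $\eta(A)B$ samples.

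\section{SignSGD-LV}

Proportional weights suit strong signals and square-root weights suit weak ones. At an intermediate SNR, the large workers are in the first regime and the small workers are in the second, and the server does not know where the boundary lies. Lead voting therefore examines every initial segment of the ordered list of workers.

\subsection{Algorithm}

{\bf Running count:} The server computes the leads $\sum_{m\le j}B_mY_m$ for $j=1,\ldots,M$. At the first $j$ for which the lead has absolute value at least $B/3$, it outputs the sign of that lead. We then say that \textit{the count decides}.

{\bf Square-root vote:} If the count does not decide, the server outputs $\sgn(\sum_m\sqrt{B_m}\,Y_m)$, and it outputs $Y_1$ in case of a tie.

We denote the output by $\hat U_{\mathsf{LV}}$. Algorithm~\ref{alg:lv} gives the full procedure. It uses the same messages as signSGD-MV.

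\begin{algorithm}[h]
\caption{signSGD-LV}
\label{alg:lv}
\begin{algorithmic}
\STATE \textbf{Input:} $\mathbf x^1$, learning rate $\delta$, number of iterations $T$, batch sizes $B_1\ge\cdots\ge B_M$
\FOR{$t=1:T$}
\STATE Each worker $m$ sends its votes $Y_{m,1}^t,\ldots,Y_{m,N}^t$
\FOR{$n=1:N$}
\IF{$\big|\sum_{m\le j}B_mY_{m,n}^t\big|\ge B/3$ for some $j$}
\STATE $\hat U_n^t=\sgn\big(\sum_{m\le j}B_mY_{m,n}^t\big)$ for the smallest such $j$
\ELSE
\STATE $\hat U_n^t=\sgn\big(\sum_{m}\sqrt{B_m}\,Y_{m,n}^t\big)$, or $Y_{1,n}^t$ if the sum is zero
\ENDIF
\ENDFOR
\STATE The server broadcasts the decisions, and each worker sets $x_n^{t+1}=x_n^t-\delta\hat U_n^t$ for all $n$
\ENDFOR
\end{algorithmic}
\end{algorithm}

\subsection{An Example}

Take three workers with batch size $304$ and twelve with batch size $4$, as in batch mode 3 of \cite{park24} with $M=15$. The threshold is $B/3=320$. If the first two workers agree, they decide. Otherwise the outcome is the vote of the third worker, unless at least eleven of the twelve small workers oppose it. Under proportional weights, the small workers would never affect the outcome.

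\section{Decoding Error and Convergence Analysis}

We first bound the error of a single decision and then apply the bound along the training trajectory.

\subsection{Assumptions}

\begin{assumption}[Lower bound]\label{ass:1}
There is a number $f^\star<f(\mathbf x^1)$ with $f\ge f^\star$ on $\mathbb R^N$.
\end{assumption}

\begin{assumption}[Coordinate-wise smoothness]\label{ass:2}
There is a nonzero vector $\mathbf L\in[0,\infty)^N$ such that, for all $\mathbf x$ and $\mathbf y$,
\begin{align}
f(\mathbf y)\le f(\mathbf x)+\langle\nabla f(\mathbf x),\mathbf y-\mathbf x\rangle+\sum_{n=1}^N\frac{L_n}{2}(y_n-x_n)^2 .
\end{align}
\end{assumption}

\begin{assumption}[Gaussian-dominated vote errors]\label{ass:3}
There is a vector $\boldsymbol\sigma\in(0,\infty)^N$, unknown to the server, with the following property. Given the past, the votes on each coordinate with $\bar g_n^t\neq0$ are independent across workers and satisfy
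\begin{align}
\PP\big[Y_{m,n}^t\ne U_n^t\big]\le Q\big(|\bar g_n^t|\sqrt{B_m}/\sigma_n\big).
\end{align}
\end{assumption}

Assumption~\ref{ass:3} holds whenever the per-sample noise $\xi$ has a symmetric unimodal density with $\PP[|\xi|>u]\le2Q(u/\sigma_n)$ for all $u>0$. This follows from Birnbaum's theorem \cite{birnbaum48} that such a tail comparison between two symmetric unimodal laws passes to their sample means. The assumption can fail for skewed noise, where a vote may be wrong more often than right.

\subsection{Decoding Error Bound for Lead Voting}

For $a\ge0$, define
\begin{align}
\mu(a)=1-2Q(a),\qquad v(a)=\operatorname{artanh}\mu(a),\qquad z(a)=\sqrt{1-\mu(a)^2},\qquad \gamma=\sqrt{2/\pi}.
\end{align}
For a BSC with cross-over probability $Q(a)$, the first three quantities are the mean vote, half of the LLR weight, and the Bhattacharyya parameter. The function $\mu$ is concave, and $\mu(a)\le\min\{\gamma a,v(a)\}$. The first lemma describes how these quantities scale with the batch size.

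\begin{lemma}[Scaling properties]\label{lem:scale}
Fix $\alpha>0$. For $0<r\le1$:
\begin{enumerate}
\item[(i)] $z(\alpha r)\le z(\alpha)^{r^2}$;
\item[(ii)] $\big(v(\alpha r)-\gamma\alpha r\big)/r^2$ is nonnegative and nondecreasing in $r$;
\item[(iii)] $\big(v(\alpha r)-\mu(\alpha)r\big)/r^2$ is nonnegative and nonincreasing in $r$.
\end{enumerate}
\end{lemma}
\begin{proof}
See Appendix~\ref{app:scale}.
\end{proof}

We measure batch sizes in units of $B/3$. Put $\alpha=\theta\sqrt{B/3}$ and $r_m=\sqrt{3B_m/B}$, so that $\theta\sqrt{B_m}=\alpha r_m$ and $\sum_mr_m^2=3$. Define
\begin{align}
W_j=\sum_{m\le j}r_m^2Y_m,\qquad S_j=\sum_{m\le j}r_mY_m,\qquad V_j=\sum_{m\le j}v(\alpha r_m)Y_m,\qquad \tau_j=\sum_{m\le j}r_m^2 .
\end{align}
Let $\nu$ be the first index with $|W_j|\ge1$, and let $\nu=M$ if there is none. The server can compute $W_j$ and $S_j$, but it cannot compute the true LLR $2V_j$. The next lemma controls this LLR for all $\alpha$ at once.

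\begin{lemma}[LLR at the decision time]\label{lem:path}
Suppose $r_1<1$, and put $s=\hat U_{\mathsf{LV}}S_\nu$. For every vote vector and every $\alpha>0$, the following hold.
\begin{enumerate}
\item[(a)] If the count decides, then $\tau_\nu\ge1$, $s\ge1/r_1$, and
$\hat U_{\mathsf{LV}}V_\nu\ge v(\alpha)+\mu(\alpha)(s-1)$.
\item[(b)] Otherwise $\tau_\nu=3$, $s\ge0$, and
$\hat U_{\mathsf{LV}}V_\nu\ge-v(\alpha)+\mu(\alpha)(s+1)$.
\end{enumerate}
\end{lemma}
\begin{proof}
See Appendix~\ref{app:path}.
\end{proof}

By part (a), a decision by the count rests on at least as much evidence as one vote from a batch of size $B/3$. By part (b), the square-root vote never overrules more than that amount of evidence. These two facts lead to our main result.

\begin{theorem}[One third of the samples]\label{thm:main}
Let $U\in\{-1,+1\}$ and $\theta>0$. Suppose that the votes are independent and that $\PP[Y_m\ne U]\le Q(\theta\sqrt{B_m})$ for all $m$. Then, for every batch profile,
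\begin{align}
\PP\big[\hat U_{\mathsf{LV}}\ne U\big]\le Q\big(\theta\sqrt{B/3}\big). \label{eq:main}
\end{align}
In particular, lead voting has efficiency at least $1/3$.
\end{theorem}
\begin{proof}
See Appendix~\ref{app:main}.
\end{proof}

Equality holds under \eqref{eq:model} at every SNR when $B_1=B/3$. For large $\theta$, the bound has exponent $\theta^2B/6$. By comparison, the bound of \cite[Theorem~2]{park24}, which requires exact LLR weights, has exponent $(1+o(1))\theta^2B/8$ under \eqref{eq:model} as $\theta\to\infty$. For small $\theta$, \eqref{eq:main} guarantees an advantage over guessing of order $\theta\sqrt B$. This is the regime that matters near a stationary point.

\begin{remark}[Heavier tails]
Suppose that the noise has a symmetric unimodal density with variance at most $\sigma^2$, with no further tail condition. Gauss's inequality gives $1-2p_m\ge\min\{\alpha r_m,1\}/\sqrt3$. This is at least $\mu(\alpha'\min\{r_m,1\})$, where $\alpha'=\sqrt{\pi/6}\,\min\{\alpha,1\}$. Hence lead voting errs with probability at most $Q(\alpha')$. This follows from Theorem~\ref{thm:main} if $r_1<1$, and from $\hat U_{\mathsf{LV}}=Y_1$ otherwise. The low-SNR guarantee thus survives up to a constant.
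\end{remark}

\subsection{Convergence Rate}

\begin{theorem}[Convergence in terms of the total batch]\label{thm:rate}
Let Assumptions~\ref{ass:1}--\ref{ass:3} hold. Put $\Delta=f(\mathbf x^1)-f^\star$ and $\epsilon_T=\sqrt{2\Delta\|\mathbf L\|_1/T}$. With $\delta=\epsilon_T/\|\mathbf L\|_1$, signSGD-LV satisfies
\begin{align}
\E\bigg[\frac1T\sum_{t=1}^T\|\bar{\mathbf g}^t\|_1\bigg]\le\epsilon_T+\sqrt{\epsilon_T\|\boldsymbol\sigma\|_1}\,\Big(\frac6B\Big)^{1/4}. \label{eq:rate}
\end{align}
Moreover, for each $\beta\in(0,1)$, with probability at least $1-\beta$ we have $\hat U_n^t=U_n^t$ for all $n\le N$ and $t\le T$ such that
\begin{align}
|\bar g_n^t|\ge\sigma_n\sqrt{6\ln(NT/\beta)/B}. \label{eq:hp}
\end{align}
\end{theorem}
\begin{proof}
See Appendix~\ref{app:rate}.
\end{proof}

Neither guarantee depends on how the samples are divided among the workers. Both improve whenever a worker is added, however small its batch.

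\section{Limits of Sign Decoding}

Throughout this section, the votes follow \eqref{eq:model} exactly.

\subsection{Arbitrary Decoders}

\begin{theorem}[One third is optimal]\label{thm:converse}
Consider one worker with batch size $k$ and $2k$ workers with batch size $1$. Every decoder $A$, randomized or not, satisfies
\begin{align}
\eta(A)\le\tfrac13\big(1+2k^{-1/3}\big).
\end{align}
Together with Theorem~\ref{thm:main}, this gives $\inf_{\mathrm{profiles}}\sup_A\eta(A)=1/3$.
\end{theorem}
\begin{proof}
See Appendix~\ref{app:converse}.
\end{proof}

The obstruction is a single ambiguous outcome, in which the large worker votes $+1$ and the small workers split almost evenly. The gradient could be strongly positive, with half of the small workers mistaken. It could also be slightly negative, with the large worker mistaken and the small workers behaving typically. Each explanation blames one third of the samples.

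\subsection{Weighted Majority Decoders}

\begin{theorem}[Logarithmic loss of weighted majority]\label{thm:wmv}
The following statements hold.
\begin{enumerate}
\item[(a)] For every integer $K\ge1$, there is a batch profile with $M=\sum_{j=1}^K625^j$ workers on which every WMV decoder satisfies
\begin{align}
\eta(A)\le\frac4K\le\frac{26}{\ln M}.
\end{align}
This remains true if the weights are drawn from any fixed distribution, independently of the votes.
\item[(b)] For every batch profile, some WMV decoder satisfies $\eta(A)\ge1/(8\log_2(4M))$.
\end{enumerate}
\end{theorem}
\begin{proof}
See Appendix~\ref{app:wmv}.
\end{proof}

\begin{remark}[Learned weights]
SignSGD-FV fixes its weights before it sees the current votes. On the profile of part (a), any weight vector it may have learned is therefore inefficient at some value of the current SNR. We do not claim that a given training run visits that SNR. The separation from lead voting is asymptotic in $M$, and it concerns decoding error probabilities rather than the rate in \eqref{eq:rate}.
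\end{remark}

\subsection{Decoding with a Known SNR}

The last result separates the cost of one-bit quantization from the cost of not knowing $\theta$.

\begin{proposition}[Known-SNR benchmark]\label{prop:half}
For every batch profile and every $\theta>0$, the ML decoder errs with probability at most $Q(\theta\sqrt{B/2})$. Equality holds for two workers with equal batch sizes.
\end{proposition}
\begin{proof}
See Appendix~\ref{app:half}.
\end{proof}

Both limits of this proposition are known. As $\theta\to\infty$, its exponent is the classical $3$~dB loss. As $\theta\to0$, it reduces to Szarek's sharp Khintchine inequality \cite{szarek76}. Our proof adapts Haagerup's Fourier and H\"older argument for that inequality \cite{haagerup81}.

\section{Conclusion}

We have determined how many samples one-bit votes are worth in the worst case when the batch sizes are known and the SNR is not. Under Gaussian noise, lead voting retains one third of the total batch at every SNR, no decoder can guarantee more, and weighted majority voting can lose a logarithmic factor.

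These results are analytical, and we have not tested the decoder in neural network training. They are also worst-case results over batch profiles: for equal batch sizes, plain majority voting remains optimal. It is open to find the most efficient decoder for each individual profile, and to determine the constant that replaces $1/3$ when each worker sends several bits.

\appendices

\section{Proof of Lemma~\ref{lem:scale}}\label{app:scale}

\begin{proof}
(i) The quantity $z(a)^2=1-\mu(a)^2$ is the probability that a standard Gaussian vector in the plane lies outside $[-a,a]^2$. Polar coordinates, followed by the substitution $u=\tan\phi$, give the standard formula
\begin{align}
z(a)^2=\frac4\pi\int_0^{\pi/4}e^{-a^2/(2\cos^2\phi)}\dd\phi=\frac4\pi\int_0^1\frac{e^{-a^2(1+u^2)/2}}{1+u^2}\dd u. \label{eq:polar}
\end{align}
The measure $\frac4\pi(1+u^2)^{-1}\dd u$ has mass one on $[0,1]$. Jensen's inequality for the concave map $y\mapsto y^{r^2}$ gives $z(\alpha r)^2\le z(\alpha)^{2r^2}$.

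(ii) Let $h=\varphi/Q$. Sampford \cite{sampford53} proved that $h$ is convex on $\mathbb R$. Since $v(a)=\frac12\ln\frac{Q(-a)}{Q(a)}$, the derivative $v'(a)=\frac12(h(a)+h(-a))$ is even and convex, with $v'(0)=\gamma$. Hence $v''$ is nonnegative and nondecreasing on $[0,\infty)$. The claim follows from Taylor's formula,
\begin{align}
\frac{v(\alpha r)-\gamma\alpha r}{r^2}=\alpha^2\int_0^1(1-u)\,v''(\alpha ru)\dd u.
\end{align}

(iii) We first show that
\begin{align}
D(a):=2v(a)-av'(a)-\mu(a)\ge0\qquad(a\ge0). \label{eq:D}
\end{align}
We have $v'=\mu'/z^2$ and $\mu'=2\varphi$. By \eqref{eq:polar}, $1/v'(a)$ is therefore a constant multiple of $\int_0^1e^{-a^2u^2/2}(1+u^2)^{-1}\dd u$. Logarithmic differentiation gives, for $a>0$,
\begin{align}
\frac{av''(a)}{v'(a)}
=\frac{\int_0^1a^2u^2e^{-a^2u^2/2}(1+u^2)^{-1}\dd u}{\int_0^1e^{-a^2u^2/2}(1+u^2)^{-1}\dd u}
\le\frac{\int_0^ay^2\varphi(y)\dd y}{\int_0^a\varphi(y)\dd y}
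=1-\frac{a\mu'(a)}{\mu(a)}.
\end{align}
The middle step is Chebyshev's integral inequality, since $u^2$ increases and $(1+u^2)^{-1}$ decreases. Convexity of $v$ gives $av'\ge v\ge\mu$, so $a\mu'=av'z^2\ge\mu z^2$. Thus $av''/v'\le1-z^2=\mu^2$, and
\begin{align}
D'=v'-\mu'-av''=\mu^2v'-av''\ge0.
\end{align}
Since $D(0)=0$, this proves \eqref{eq:D}.

Now put $a=\alpha r$. Concavity of $\mu$ gives $r\mu(\alpha)\le\mu(a)$, and hence
\begin{align}
r^3\frac{\mathrm d}{\mathrm dr}\,\frac{v(\alpha r)-\mu(\alpha)r}{r^2}=av'(a)-2v(a)+r\mu(\alpha)\le-D(a)\le0.
\end{align}
The function in (iii) is therefore nonincreasing. Its value at $r=1$ is $v(\alpha)-\mu(\alpha)\ge0$.
\end{proof}

\section{Proof of Lemma~\ref{lem:path}}\label{app:path}

\begin{proof}
Negating all votes negates $\hat U_{\mathsf{LV}}$, $W_j$, $S_j$, and $V_j$, and it preserves $\nu$. We may therefore assume $\hat U_{\mathsf{LV}}=+1$. Recall that $1>r_1\ge\cdots\ge r_M$.

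(a) Here $\tau_\nu\ge W_\nu\ge1$, and $W_j<1$ for $j<\nu$. For any $0\le c_1\le\cdots\le c_\nu$, summation by parts gives
\begin{align}
\sum_{m\le\nu}c_mr_m^2Y_m=c_1W_\nu+\sum_{j<\nu}(c_{j+1}-c_j)(W_\nu-W_j)\ge c_1 .
\end{align}
Taking $c_m=1/r_m$ yields $s\ge1/r_1$. By Lemma~\ref{lem:scale}(iii), we may also take $c_m=(v(\alpha r_m)-\mu(\alpha)r_m)/r_m^2$. This yields
\begin{align}
V_\nu-\mu(\alpha)s\ge c_1\ge v(\alpha)-\mu(\alpha).
\end{align}

(b) Here $\nu=M$, $s=S_M\ge0$, and $|W_j|<1$ for all $j$. For any $c_1\ge\cdots\ge c_M\ge c_{M+1}=0$,
\begin{align}
\sum_{m\le M}c_mr_m^2Y_m=\sum_{j\le M}(c_j-c_{j+1})W_j\ge-c_1 .
\end{align}
By Lemma~\ref{lem:scale}(ii), we may take $c_m=(v(\alpha r_m)-\gamma\alpha r_m)/r_m^2$, and then $c_1\le v(\alpha)-\gamma\alpha$. Hence $V_M\ge\gamma\alpha(s+1)-v(\alpha)$. The claim follows from $\gamma\alpha\ge\mu(\alpha)$.
\end{proof}

\section{Proof of Theorem~\ref{thm:main}}\label{app:main}

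The proof changes measure to fair votes and then dominates the resulting likelihood ratio by a stopped martingale. It uses three scalar inequalities.

\begin{lemma}\label{lem:scalar}
Let $0\le\mu\le1$, $\kappa=(1+\mu)^2e^{-\mu}-1$, and $\ell(u)=1+\kappa(1-u)$. Then $\kappa\ge0$, so $\ell$ is nonincreasing, and
\begin{align}
(1+\mu)^2e^{-\mu(s+1)}&\le\ell(\min\{s,8/3\})&&(s\ge0), \label{eq:s1}\\
e^{-\mu(s-1)}&\le\ell(\min\{s,2\})&&(s\ge1), \label{eq:s2}\\
\tfrac43(1-\cos s)&\le\min\{s,8/3\}&&(s\ge0). \label{eq:s3}
\end{align}
\end{lemma}

\begin{proof}
The function $(1+\mu)^2e^{-\mu}$ increases on $[0,1]$, so $\kappa\ge0$. The left sides of \eqref{eq:s1} and \eqref{eq:s2} are convex and nonincreasing in $s$, and equality holds at $s=0$ and $s=1$, respectively. It therefore suffices to check \eqref{eq:s1} at $s=8/3$ and \eqref{eq:s2} at $s=2$.

At $s=2$, \eqref{eq:s2} is equivalent to $2+2\mu+\mu^2\le2e^\mu$, which is true. At $s=8/3$, \eqref{eq:s1} is equivalent to
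\begin{align}
(1+\mu)^2e^{-\mu}\big(5+3e^{-8\mu/3}\big)\le8 .
\end{align}
This is an equality at $\mu=0$. The logarithmic derivative of the left side is $\frac{1-\mu}{1+\mu}-\frac{8}{5e^{8\mu/3}+3}$, which is nonpositive exactly when
\begin{align}
(1-\mu)e^{8\mu/3}\le1+\tfrac{11}5\mu .
\end{align}
The two sides agree at $\mu=0$. With $y=8\mu/3$, the derivative of the left side is $(\frac53-y)e^y\le e^{2/3}<2$. This proves \eqref{eq:s1}.

For \eqref{eq:s3}, we need only show $1-\cos s\le3s/4$. On $[0,\pi/2]$, convexity gives $1-\cos s\le2s/\pi$. On $[\pi/2,\pi]$, the function is concave and lies below its tangent at $3\pi/4$, which is at most $0.05+0.71s\le0.75s$. For $s\ge\pi$, we have $2\le3s/4$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
{\bf Step 1 (Reductions):} The decoder is odd, so we take $U=+1$.

The decoder is also nondecreasing in each vote. To see this, suppose that it outputs $+1$ and that one vote is changed from $-1$ to $+1$. No $W_j$ decreases. If the count had decided, it still decides for $+1$, at the same index or earlier. If it had not, then either it now decides for $+1$, or it remains undecided and $S_M>0$.

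By a monotone coupling, we may thus assume that $\PP[Y_m=-1]=Q(\alpha r_m)$ exactly. If $r_1\ge1$, the output is $Y_1$ and the error probability is $Q(\alpha r_1)\le Q(\alpha)$. From now on we assume $r_1<1$. We write $\mu$, $v$, and $z$ for the values of these functions at $\alpha$, and $\hat U$ for $\hat U_{\mathsf{LV}}$.

{\bf Step 2 (Change of measure):} Let $\E_0$ denote expectation under independent fair votes. For $y=\pm1$,
\begin{align}
\PP[Y_m=y]=\tfrac12z(\alpha r_m)e^{v(\alpha r_m)y},\qquad Q(\alpha)=\tfrac12ze^{-v}.
\end{align}
The index $\nu$ is a stopping time, and $\hat U$ is determined by the first $\nu$ votes. Therefore
\begin{align}
\PP[\hat U=-1]
=\E_0\Big[\mathbf 1_{\{\hat U=-1\}}e^{V_\nu}\prod_{m\le\nu}z(\alpha r_m)\Big]
=\frac12\,\E_0\Big[e^{-\hat UV_\nu}\prod_{m\le\nu}z(\alpha r_m)\Big],
\end{align}
where the second equality follows by negating all votes. By Lemma~\ref{lem:scale}(i), the product is at most $z^{\tau_\nu}$. Hence
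\begin{align}
\PP[\hat U=-1]\le Q(\alpha)\,\E_0[R],\qquad R=z^{\tau_\nu-1}e^{v-\hat UV_\nu},
\end{align}
and it remains to prove $\E_0[R]\le1$.

Put $s=\hat US_\nu$, which equals $|S_\nu|$ by Lemma~\ref{lem:path}. Since $ze^v=1+\mu$, the same lemma gives
\begin{align}
R\le\begin{cases}
z^{\tau_\nu-1}e^{-\mu(s-1)}&\text{if the count decides},\\
(1+\mu)^2e^{-\mu(s+1)}&\text{otherwise}.
\end{cases}\label{eq:R}
\end{align}

{\bf Step 3 (A cosine martingale):} We use the classical cosine martingale of a symmetric random walk. For $0\le j\le M$, define
\begin{align}
\rho_j=\prod_{m>j}\cos r_m,\qquad H_j=\tfrac43\big(1-\rho_j\cos S_j\big).
\end{align}
Since $\E_0[\cos S_j\mid Y_1,\ldots,Y_{j-1}]=\cos r_j\cos S_{j-1}$, the sequence $H_j$ is a martingale under $\E_0$. Because $r_m<1$, we have $0<\cos r_m\le e^{-r_m^2/2}$. Consequently, $\rho_j$ is positive and nondecreasing in $j$, and
\begin{align}
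\rho_j\le e^{(\tau_j-3)/2},\qquad \tfrac43\rho_1\le\tfrac4{3e}<\tfrac12,\qquad H_0\ge\tfrac43\big(1-e^{-3/2}\big)>1. \label{eq:rho}
\end{align}
We claim that, for every vote vector,
\begin{align}
R\le\ell(H_\nu-H_0+1), \label{eq:claim}
\end{align}
with $\ell$ as in Lemma~\ref{lem:scalar}. Since $\ell$ is affine, optional stopping then gives $\E_0[R]\le\ell(1)=1$, which proves the theorem.

{\bf Step 4 (Proof of the claim):} There are three cases. In the first two we show $R\le\ell(H_\nu)$, which implies \eqref{eq:claim} because $H_0>1$ and $\ell$ is nonincreasing.

\textit{Case 1: the count does not decide.} Then $H_\nu=\frac43(1-\cos s)$, and $R\le\ell(H_\nu)$ follows from \eqref{eq:R}, \eqref{eq:s1}, and \eqref{eq:s3}.

\textit{Case 2: the count decides and $\cos s\le0$.} Then $s\ge\pi/2$. For $\tau\in[1,3]$, put
\begin{align}
u(\tau)=\tfrac43\big(1+e^{(\tau-3)/2}|\cos s|\big).
\end{align}
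By \eqref{eq:rho}, $H_\nu\le u(\tau_\nu)$. In view of \eqref{eq:R}, it suffices to show
\begin{align}
z^{\tau-1}e^{-\mu(s-1)}\le\ell(u(\tau))\qquad(1\le\tau\le3).
\end{align}
The left side is convex in $\tau$ and the right side is concave, so only the endpoints need checking.

At $\tau=3$, we use $z^2=(1+\mu)^2e^{-2v}\le(1+\mu)^2e^{-2\mu}$. The left side is then at most $(1+\mu)^2e^{-\mu(s+1)}$. Since $u(3)=\frac43(1-\cos s)$, the inequality follows from \eqref{eq:s1} and \eqref{eq:s3}.

At $\tau=1$, we have
\begin{align}
u(1)\le\tfrac43+\tfrac12\min\{1,s-\pi/2\}\le\min\{s,2\},
\end{align}
and the inequality follows from \eqref{eq:s2}.

\textit{Case 3: the count decides and $\cos s>0$.} Using $\rho_0=\rho_1\cos r_1$, $\rho_\nu\ge\rho_1$, and \eqref{eq:rho}, we obtain
\begin{align}
H_\nu-H_0\le\tfrac43\rho_1(\cos r_1-\cos s)\le\tfrac12\min\{1,s-r_1\}.
\end{align}
Lemma~\ref{lem:path}(a) gives $s\ge1/r_1\ge2-r_1$, so $s-r_1\le2(s-1)$. Hence $H_\nu-H_0+1\le\min\{s,2\}$. Since $\tau_\nu\ge1$, \eqref{eq:R} and \eqref{eq:s2} now give
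\begin{align}
R\le e^{-\mu(s-1)}\le\ell(\min\{s,2\})\le\ell(H_\nu-H_0+1).
\end{align}
This establishes \eqref{eq:claim} in all cases.
\end{proof}

\section{Proof of Theorem~\ref{thm:rate}}\label{app:rate}

\begin{proof}
We follow the usual descent argument \cite{bernstein18,park24}. Assumption~\ref{ass:2} gives
\begin{align}
f(\mathbf x^{t+1})-f(\mathbf x^t)\le-\delta\sum_n\bar g_n^t\hat U_n^t+\tfrac12\delta^2\|\mathbf L\|_1 .
\end{align}
By \eqref{eq:polar}, $\mu(a)^2\ge1-e^{-a^2/2}\ge a^2/(2+a^2)$, so $\mu(a)\ge a/(a+\sqrt2)$. Put $c_n=\sigma_n\sqrt{6/B}$. By Theorem~\ref{thm:main}, the conditional mean of $\bar g_n^t\hat U_n^t$ given the past is at least
\begin{align}
|\bar g_n^t|\,\mu\big(|\bar g_n^t|\sqrt{B/3}/\sigma_n\big)\ge\frac{|\bar g_n^t|^2}{|\bar g_n^t|+c_n}.
\end{align}
Summing over $t$ and using Assumption~\ref{ass:1}, we get
\begin{align}
\E\bigg[\frac1T\sum_{t,n}\frac{|\bar g_n^t|^2}{|\bar g_n^t|+c_n}\bigg]\le\frac\Delta{\delta T}+\frac\delta2\|\mathbf L\|_1=\epsilon_T .
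\end{align}
Let $G$ be the left side of \eqref{eq:rate}. The Cauchy--Schwarz inequality gives $G^2\le\epsilon_T(G+\sum_nc_n)$. Thus $G\le\epsilon_T+(\epsilon_T\sum_nc_n)^{1/2}$, which is \eqref{eq:rate}.

Whenever \eqref{eq:hp} holds, Theorem~\ref{thm:main} and the bound $Q(a)\le e^{-a^2/2}$ show that the conditional error probability is at most $\beta/(NT)$. A union bound over $n$ and $t$ proves the second statement.
\end{proof}

\section{Proof of Theorem~\ref{thm:converse}}\label{app:converse}

\begin{proof}
Here $B=3k$ and $M=2k+1$. Put $\epsilon=k^{-1/3}$, and suppose that $\PE(A,\theta)\le Q(\theta\sqrt{\eta B})$ for all $\theta>0$. We show that $\eta B\le k(1+2\epsilon)$. Let $J(\mathbf y)$ be the number of small workers voting $-1$, and let
\begin{align}
\mathcal E=\{\mathbf y:\ y_1=+1,\ J(\mathbf y)\le k(1+2\epsilon)\}.
\end{align}

Suppose first that $A$ outputs $-1$ with probability $c>0$ at some $\mathbf y\in\mathcal E$. Taking $U=+1$ gives
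\begin{align}
Q\big(\theta\sqrt{\eta B}\big)\ge c\,2^{-M}Q(\theta)^{J(\mathbf y)}\qquad\text{for all }\theta>0 .
\end{align}
Let $\theta\to\infty$ and use $\ln Q(a)\sim-a^2/2$. This yields $\eta B\le J(\mathbf y)\le k(1+2\epsilon)$.

Suppose instead that $A$ outputs $+1$ almost surely on $\mathcal E$. Take $U=-1$ and $\theta=\epsilon$. Then $J$ has mean $k(1+\mu(\epsilon))\le k(1+\epsilon)$ and variance at most $k/2$. Since $k\epsilon\ge\sqrt k$, Chebyshev's inequality gives $\PP[J\le k(1+2\epsilon)]\ge1/2$. The large worker votes independently of the others, so
\begin{align}
Q\big(\epsilon\sqrt{\eta B}\big)\ge\PP[\mathcal E]\ge\tfrac12Q\big(\epsilon\sqrt k\big)\ge Q\big(\sqrt{\epsilon^2k+2\ln2}\big).
\end{align}
The last step holds because $e^{a^2/2}Q(a)$ is decreasing. Hence $\eta B\le k+2\epsilon^{-2}\ln2$. Since $\epsilon^{-2}=k\epsilon$, this is at most $k(1+2\epsilon)$.
\end{proof}

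\section{Proof of Theorem~\ref{thm:wmv}}\label{app:wmv}

\begin{proof}
(a) For $j=1,\ldots,K$, let group $j$ consist of $M_j=625^j$ workers with batch size $625^{K-j}$. Then $B=K\cdot625^K$ and $\ln M\le6.5K$.

Let $\Omega_j$ be the sum of $|w_m|$ over group $j$, and let $j^\star$ be the smallest maximizer of $5^{-j}\Omega_j$. Since $\sum_{i=1}^K2^{-i}<1$, some index $i$ has $\PP[j^\star=i]\ge2^{-i}$. For deterministic weights, this index is simply $j^\star$. Take $U=+1$ and $\theta=25^{i-K}$. Then $\theta^2B=KM_i$, and a vote in group $j$ has mean
\begin{align}
\mu_j=\mu(25^{i-j})\le\min\{1,25^{i-j}\}.
\end{align}

Condition on a weight vector with $j^\star=i$. We have $\Omega_i>0$ and $\Omega_j\le5^{j-i}\Omega_i$ for all $j$, so
\begin{align}
\sum_{j\ne i}\mu_j\Omega_j\le\Omega_i\sum_{j\ne i}5^{-|j-i|}\le\tfrac12\Omega_i . \label{eq:drift}
\end{align}
Generate each vote in a group $j\ne i$ independently as follows. With probability $\mu_j$, the worker is \textit{informed} and votes $+1$. Otherwise it tosses a fair coin. By \eqref{eq:drift} and Markov's inequality, the informed workers have total absolute weight less than $\Omega_i$ with probability at least $1/2$. Given the informed set, the weighted sum of the coin tosses is symmetric, so it is nonpositive with probability at least $1/2$.

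Independently, with probability at least $Q(1)^{M_i}$, every worker in group $i$ has $w_mY_m=-|w_m|$. When all three events occur, $\sum_mw_mY_m<0$. Since $Q(1)>e^{-1.85}$, we conclude that
\begin{align}
\PE(A,\theta)\ge2^{-i-2}e^{-1.85M_i}.
\end{align}
If $\PE(A,\theta)\le Q(\theta\sqrt{\eta B})$, then also $\PE(A,\theta)\le\frac12e^{-\eta KM_i/2}$. Therefore
\begin{align}
\eta KM_i\le3.7M_i+2(i+1)\ln2\le4M_i .
\end{align}

(b) The workers with $B_m\le B/(2M)$ hold at most $B/2$ samples. The remaining batch sizes lie in at most $\log_2(4M)$ intervals of the form $(b,2b]$. One of these intervals contains the batch sizes of $k$ workers, where $2kb\ge B/(2\log_2(4M))$.

Take the unweighted majority of these $k$ workers, and break ties with a fair coin. This rule is monotone, so its error can only increase if all $k$ batch sizes are lowered to $b$. After that change it is the ML decoder. Proposition~\ref{prop:half}, whose proof allows real batch sizes, bounds its error by $Q(\theta\sqrt{kb/2})$ for every $\theta$. Finally, $kb/2\ge B/(8\log_2(4M))$.
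\end{proof}

\section{Proof of Proposition~\ref{prop:half}}\label{app:half}

\begin{proof}
Put $a=\theta\sqrt{B/2}$. For two equal workers, the ML error probability is $p^2+p(1-p)=p$, where $p=Q(a)$. If $B_1\ge B/2$, the bound holds because the ML decoder is at least as accurate as $Y_1$.

Assume now that $q_m=B/B_m>2$ for all $m$. Let $\mu_m$, $v_m$, and $z_m$ be the values of $\mu$, $v$, and $z$ at $\theta\sqrt{B_m}$. Let $C$ be a standard Cauchy variable, so that $\E[e^{\mathrm iuC}]=e^{-|u|}$. Twice the ML error probability is the sum, over all vote vectors, of the smaller of the two likelihoods. Writing this sum under fair votes, as in \cite{kontorovich24}, and applying H\"older's inequality with $\sum_m1/q_m=1$, we obtain
\begin{align}
2\PE=\E_0\big[e^{-|\sum_mv_mY_m|}\big]\prod_mz_m
=\E\Big[\prod_mz_m\cos(v_mC)\Big]
\le\prod_m\Big(\E\big|z_m\cos(v_mC)\big|^{q_m}\Big)^{1/q_m}. \label{eq:holder}
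\end{align}

For $u>0$, the function $\zeta\mapsto e^{\mathrm iu\tan(v_m\zeta)}$ is bounded and holomorphic in the upper half-plane. Poisson's formula at $\zeta=\mathrm i$ gives $\E[e^{\mathrm iu\tan(v_mC)}]=e^{-u\mu_m}$. Hence $\tan(v_mC)$ has the law of $\mu_mC$, and $\cos^2(v_mC)$ has the law of $(1+\mu_m^2C^2)^{-1}$.

Let $d_m=(1-z_m^{q_m})^{1/2}$. Two applications of Bernoulli's inequality give
\begin{align}
(1+\mu_m^2C^2)^{q_m/2}\ge1+\tfrac12q_m\mu_m^2C^2\ge1+d_m^2C^2 .
\end{align}
Since $\E[(1+d^2C^2)^{-1}]=1/(1+d)$ for $d\ge0$, it follows that
\begin{align}
\E\big|z_m\cos(v_mC)\big|^{q_m}\le\frac{1-d_m^2}{1+d_m}=1-d_m .
\end{align}
Lemma~\ref{lem:scale}(i), with $r^2=2/q_m$, gives $z_m^{q_m}\le z(a)^2$, so $d_m\ge\mu(a)$. Substituting into \eqref{eq:holder} yields $2\PE\le1-\mu(a)=2Q(a)$.
\end{proof}

\end{document}
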